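# Decentralized Cooperative Online Estimation With Data-Dependent Observation Matrices, Communication Graphs and Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus plus innovations estimator when the observation matrices, the communication digraphs and the link delays may all react to past measurements. Let $a$ and $b$ be the innovation and consensus gains. Wang, Li and Zhang proved mean square convergence when the noise is independent of these three processes and an excitation level $c$ dominates $b^2$. We first remove their independence and initial gain assumptions, reduce their moment assumption, and obtain error bounds and almost sure convergence with delays. We then consider nonnegatively weighted, jointly strongly connected digraphs with imbalance $\varepsilon$ and delay bound $d$. For these graphs we show that the exact replacement for $b^2$ is
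$$\rho=a^2+\varepsilon^2ab+d\,ab^2 .$$
We give a condition on $\rho$ and $c$ that is necessary and sufficient for mean square convergence over this class. For power-law sequences, the worst-case mean square error has exactly the order $\rho/c$. The three terms of $\rho$ are attained by feedback through the observation matrices, the graphs and the delays, respectively.

## I. Introduction

Power grids, robot teams and sensor networks often need a parameter that no single device can observe. A decentralized estimator lets each node correct its estimate with local data and average it with the estimates of its neighbours. The consensus plus innovations algorithm of Kar, Moura and Ramanan [2] is a standard scheme of this kind. Kar, Moura and Poor [3] obtained asymptotic efficiency with an adaptive version in which the consensus gain dominates the innovation gain.

In practice, sensing and communication are both uncertain. Wang, Li and Zhang [1] treated random observation matrices, digraphs and bounded delays together. Building on the excitation condition of Guo [4], they introduced the *stochastic spatio-temporal persistence of excitation* condition. They proved mean square convergence, and almost sure convergence in the absence of delays. For delay-free networks with channel noise and regularization, Zhang, Li and Fu [5] weakened the condition to a sample path version, using square summable gains. Zhang *et al.* [6] considered infinite-dimensional parameters, and Fu, Chen and Li [7] considered continuous time over a fixed balanced digraph.

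In [1], [5] and [7], the noise is independent of the random coefficients of the algorithm. This fails when sensors are steered by current estimates, or when links and packets are scheduled according to their content. Feedback in the regressors is allowed for the least squares algorithm of Xie, Zhang and Guo [8] and the gradient algorithm of Gan and Liu [9], over fixed undirected graphs without delays. Lin, Gupta and Liu [10] handled unbalanced digraphs through absolute probability sequences. Those sequences depend on future graphs, so under feedback they depend on the current noise. For other stochastic approximation schemes, unbounded delays are studied in [11] and data-dependent delays in [12]. We know of no result that determines how much excitation the algorithm of [1] needs under feedback.

We answer this question by studying the vector of the nodes' squared errors. It obeys a scalar consensus recursion in which the variance of the noise is controlled by the dissipation. Common quadratic Lyapunov functions need not exist for unbalanced graphs [13], so we start from the geometrically weighted order statistics of Hendrickx and Tsitsiklis [14]. Smoothing a nonsmooth Lyapunov function is also a known device in stochastic approximation [15]. Here we smooth at the scale of the innovation gain, in such a way that the loss is quadratic in the imbalance. Our contributions are as follows.

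- **General graphs**
  - Theorem IV.1 contains Theorems IV.1 and V.1 of [1]. It needs neither independent noise nor a small initial gain, and it replaces moments of order $2^{\max\{h,2\}}$ by second moments.
  - It allows growing delays and gives an error bound. It gives almost sure convergence, with delays, when only the innovation gain is square summable.
- **Jointly connected graphs**
  - Theorems V.1 and V.2 give the exact excitation threshold for mean square convergence. The graphs may be unbalanced, and only the pooled observations need to be exciting.
  - Theorem V.3 gives matching upper and lower rates. For this class, the results answer the two questions at the end of [1], on the choice of gains and on delays ordered by time stamp.

Sections II and III describe the model and the algorithm. Sections IV and V state the results. Section VI presents the extremal examples, and Section VII concludes. The proofs are in the appendices.

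*Notation and symbols.* $\|\cdot\|$: the 2-norm; $\otimes$: the Kronecker product; $\mathbf 1$: the all-ones vector in $\mathbb R^N$; $J=I_N-\mathbf 1\mathbf 1^T/N$; $\bar u=\mathbf 1^Tu/N$; $L_B=\mathrm{diag}(B\mathbf 1)-B$: the Laplacian of a weight matrix $B$; $f\asymp g$: $f=O(g)$ and $g=O(f)$. For real sequences $f$ and $g$,
$$\mathcal R_m(f;g)=\sum_{r=0}^m f_r\exp\Big(-\sum_{l=r+1}^m g_l\Big).$$

## II. Problem Formulation

### A. Measurement model

The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, observe an unknown vector $x_0\in\mathbb R^n$ through
$$z_i(k)=H_i(k)x_0+v_i(k),\qquad k\ge0 .$$
The matrices $H_i(k)\in\mathbb R^{n_i\times n}$ are random. Let $\mathcal H(k)=\mathrm{diag}(H_1(k),\dots,H_N(k))$, and let $v(k)$ stack the noises $v_i(k)$.

### B. Communication models

At time $k$, the link from $j$ to $i$ has a random real weight $a_{ij}(k)$, with $a_{ii}(k)=0$. It also has a random delay $\lambda_{ji}(k)\in\{0,\dots,d(k)\}$, where $d(k)\ge1$ is a deterministic integer. Write
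$$\mathcal A(k)=[a_{ij}(k)],\qquad \mathcal L(k)=L_{\mathcal A(k)},\qquad \widehat{\mathcal L}(k)=\tfrac12\big(\mathcal L(k)+\mathcal L^T(k)\big).$$
The delays are *ordered* if every time stamp sequence $k-\lambda_{ji}(k)$ is nondecreasing. Delay-free networks are included by taking $d\equiv1$ and $\lambda_{ji}\equiv0$.

## III. Decentralized Cooperative Online Estimation Algorithm

Given deterministic initial estimates $x_i(k)$, $k\le0$, the algorithm of [1] is
$$x_i(k+1)=x_i(k)+a(k)H_i^T(k)\big[z_i(k)-H_i(k)x_i(k)\big]+b(k)\sum_ja_{ij}(k)\big[x_j(k-\lambda_{ji}(k))-x_i(k)\big].\tag{1}$$
The errors $e_i(k)=x_i(k)-x_0$, stacked as $e(k)$, satisfy
$$e_i(k+1)-e_i(k)=a(k)H_i^T(k)\big[v_i(k)-H_i(k)e_i(k)\big]+b(k)\sum_ja_{ij}(k)\big[e_j(k-\lambda_{ji}(k))-e_i(k)\big].\tag{2}$$

Let $\{\mathcal F(k),k\ge-1\}$ be a filtration to which the noises, observation matrices, weights and delays are adapted. Then $e(k)$ is $\mathcal F(k-1)$-measurable. We assume that there are constants $\beta_v,\beta_*$ such that, almost surely for every $k$, the following hold.

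**A1** $\mathbb E[v(k)\mid\mathcal F(k-1),\mathcal H(k)]=0$ and $\mathbb E[\|v(k)\|^2\mid\mathcal F(k-1),\mathcal H(k)]\le\beta_v$.

**A2** $\mathbb E[\|\mathcal A(k)\|^2+\|\mathcal H^T(k)\mathcal H(k)\|^2\mid\mathcal F(k-1)]\le\beta_*$.

The gains and the delay bound obey two conditions.

**C1** The gains are deterministic, positive and nonincreasing, they tend to zero, and $a(k)\le C_1b(k)$ for a constant $C_1$.

**C2** $d(k+1)-d(k)\in\{0,1\}$, $d(k)=o(k)$, $d(2k)=O(d(k))$ and $d(k)b(k)\to0$.

**Remark 1.** The observation matrices, weights and delays may be functions of all past measurements. A1 holds for the noise of [1], which is a martingale difference sequence independent of these processes. Under C1, every constant delay bound satisfies C2.

Fix an integer $h\ge1$, and put
$$\mathcal I_m=\{mh,\dots,(m+1)h-1\},\qquad \mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F(mh-1)],$$
$$a_m=a(mh),\qquad b_m=b(mh),\qquad d_m=d(mh).$$
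Inside $\mathcal R_m$, sequences are indexed by windows. For example, $a^2$ stands for $\{a_m^2\}$.

## IV. The Case With General Graphs

In this section the weights may have either sign, and no connectivity is assumed. The proof is in Appendix B. We use the excitation measure of [1],
$$\overline\Lambda_m=\lambda_{\min}\Big(\sum_{k\in\mathcal I_m}\mathbb E_m\big[b(k)\widehat{\mathcal L}(k)\otimes I_n+a(k)\mathcal H^T(k)\mathcal H(k)\big]\Big).$$

**Theorem IV.1.** Let A1, A2, C1 and C2 hold. Suppose that $\overline\Lambda_m\ge c(m)-\omega_m$ a.s. for all $m$, where $c(m)>0$ and $\omega_m\ge0$ are deterministic and
$$\sum_mc(m)=\infty,\qquad d_mb_m^2=o(c(m)),\qquad\sum_m\omega_m<\infty .$$
Then
$$\mathbb E\max_{k\in\mathcal I_m}\|e(k)\|^2=O\big(\mathcal R_m(a^2;c)\big),\qquad \mathcal R_m(a^2;c)\to0 .$$
If also $\sum_ka^2(k)<\infty$, then $e(k)\to0$ a.s.

**Remark 2.** Taking zero delays and $\omega_m=0$ recovers [1, Theorem IV.1], whose almost sure part requires $\sum_kb^2(k)<\infty$ and pathwise bounded coefficients.

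The delayed result [1, Theorem V.1] is also covered. It has constant $d$ and assumes $\widetilde\Lambda_m^h\ge c(m)$ with $b_m^2=o(c(m))$. The matrix defining $\widetilde\Lambda_m^h$ differs from ours by terms of size $O(b(k)\|[F(k-1)\cdots F(k-q)]^{-1}-I\|)$, $q\le d$. The auxiliary matrices satisfy $\|F(k)-I\|=O(b(k))$ and $\|F^{-1}(k)\|=O(1)$, uniformly over sample paths [1, Appendix C]. Hence
$$|\widetilde\Lambda_m^h-\overline\Lambda_m|=O(b^2(mh-d)).$$
The sequence $b^2(mh-d)-b^2(mh)$ is summable by monotonicity, so our hypothesis holds with $c/2$ in place of $c$.

**Remark 3.** In this generality, $b_m^2=o(c(m))$ cannot be weakened to $b_m^2=O(c(m))$. Take $N=2$, $n=h=1$, no delays, $a(k)=b(k)=(k+2)^{-1/2}$ and $H_i(k)=\sqrt{b(k)}$. Let $a_{12}(k)=a_{21}(k)$ be independent symmetric signs, independent of the noise. Then $\overline\Lambda_k=b^2(k)$, but $y=e_2-e_1$ satisfies
$$\mathbb Ey^2(k+1)\ge\big[(1-b^2(k))^2+4b^2(k)\big]\mathbb Ey^2(k)\ge\mathbb Ey^2(k).$$
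Going below $b^2$ therefore requires some structure on the graphs.

## V. The Case With Jointly Connected Graphs

The proofs for this section are in Appendix C. Define the averaged weight matrix and the pooled excitation by
$$B_m=\sum_{k\in\mathcal I_m}\frac{b(k)}{b_m}\mathbb E_m\mathcal A(k),\qquad \mu_m=\lambda_{\min}\Big(\sum_{k\in\mathcal I_m}a(k)\sum_{i=1}^N\mathbb E_m[H_i^T(k)H_i(k)]\Big).$$

**A3** The weights are nonnegative. There are a constant $\alpha>0$ and a deterministic nonincreasing sequence $\varepsilon(k)\ge0$ such that, a.s. for all $m$,
$$\sum_{i\in\mathcal S,\,j\notin\mathcal S}[B_m]_{ij}\ge\alpha\quad(\emptyset\ne\mathcal S\subsetneq\mathcal V),\qquad\|B_m\mathbf 1-B_m^T\mathbf 1\|\le\varepsilon(mh).$$

The first inequality is joint strong connectivity in conditional mean. The second only measures the imbalance: by A2, it always holds with a constant $\varepsilon$. Conditionally balanced graphs have $\varepsilon\equiv0$. Put
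$$\rho(k)=a^2(k)+\varepsilon^2(k)a(k)b(k)+d(k)a(k)b^2(k),\qquad\rho_m=\rho(mh),\qquad q_m=a_m-a_{m+1}.\tag{3}$$

**Theorem V.1.** Let A1–A3, C1 and C2 hold. There are constants $\gamma_0,C_0>0$, with $\gamma_0$ depending only on $N,n,h,\alpha,\beta_v,\beta_*,C_1$, for which the following hold.

(i) If $\mu_m\ge c(m)$ a.s. for a deterministic positive sequence $c$, then
$$\mathbb E\max_{k\in\mathcal I_m}\|e(k)\|^2=O\big(\mathcal R_m(\rho+q;\ \gamma_0c-C_0a^2)\big).\tag{4}$$
In particular, the algorithm converges in mean square if
$$\lim_{m\to\infty}\ \sum_{r=0}^m\rho_r\exp\Big(-\sum_{l=r+1}^mc(l)\Big)=0.\tag{5}$$
Condition (5) holds whenever $\sum_mc(m)=\infty$ and $\rho_m=o(c(m))$.

(ii) If $\sum_k\rho(k)<\infty$, then $e(k)\to0$ a.s. on the event $\{\sum_m\mu_m=\infty\}$.

By A2, any lower bound $c(m)$ for $\mu_m$ is $O(a_m)$. For all such sequences, (5) is also necessary.

**Theorem V.2.** Let $a,b,d$ satisfy C1 and C2. Let $h\ge1$, let $\varepsilon\ge0$ be nonincreasing, and let $0<c(m)=O(a_m)$. If (5) fails, then there is a two-node model satisfying A1–A3 and $\mu_m\ge c(m)$ for which the algorithm does not converge in mean square. The model has bounded observation matrices and weights, i.i.d. Gaussian noise and ordered delays.

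The order of the error is determined as well.

**Theorem V.3.** Let C2 hold, and let $a(k)$ and $b(k)$ be positive multiples of $(k+1)^{-\tau_1}$ and $(k+1)^{-\tau_2}$. Let
$$\varepsilon(k)\asymp k^{-\tau_3},\qquad d(k)\asymp k^{\tau_4},\qquad c(m)\asymp m^{-\tau_0},$$
where $0\le\tau_4<\tau_2\le\tau_1\le\tau_0\le1$ and $\tau_3\in[0,\infty]$. The value $\tau_3=\infty$ means $\varepsilon\equiv0$. Suppose that
$$\tau^*=\min\{2\tau_1,\ \tau_1+\tau_2+2\tau_3,\ \tau_1+2\tau_2-\tau_4\}-\tau_0>0 .$$
Consider the models satisfying A1–A3 and $\mu_m\ge c(m)$.

(i) Each has $\mathbb E\|e(k)\|^2=O(k^{-\tau^*})$, provided that $\liminf_m mc(m)>1/\gamma_0$ in the case $\tau_0=1$.

(ii) One of them, with ordered delays, has $\liminf_kk^{\tau^*}\mathbb E\|e(k)\|^2>0$.

Under uniform excitation, the hypotheses on the model can be stated without the gains.

**Corollary V.1.** Let A1, A2, C1 and C2 hold with nonnegative weights. Let $a(k)=O(a(k+1))$, $b(k)=O(b(k+1))$ and $\sum_ka(k)=\infty$. Suppose that for some $\theta>0$, a.s. for all $m$ and all $\emptyset\ne\mathcal S\subsetneq\mathcal V$,
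$$\sum_{k\in\mathcal I_m}\sum_{i\in\mathcal S,\,j\notin\mathcal S}\mathbb E_ma_{ij}(k)\ge\theta,\qquad\sum_{k\in\mathcal I_m}\sum_i\mathbb E_m[H_i^T(k)H_i(k)]\ge\theta I_n .$$
Then the algorithm converges in mean square. It converges almost surely if $\sum_ka(k)b(k)<\infty$.

**Remark 4.** Testing with vectors $\mathbf 1\otimes x$ gives $\mu_m\ge N\overline\Lambda_m$, and C1 gives $\rho=O(db^2)$. Both comparisons can be far from tight. For a fixed unbalanced digraph, $\mathbf 1^T\widehat{\mathcal L}\mathbf 1=0$ and $\widehat{\mathcal L}\mathbf 1\ne0$, so $\widehat{\mathcal L}$ has a negative eigenvalue. If $a=o(b)$, then $\overline\Lambda_m<0$ for all large $m$, and the excitation conditions of [1] and [5] fail. Corollary V.1 still applies when the graph is strongly connected and the nodes are jointly observable. It also dispenses with the condition $b^2=o(a)$ of [1, Theorem IV.2].

**Remark 5.** Under uniform excitation, $c(m)\asymp a_m$, so the worst-case order in Theorem V.3 is
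$$a(k)+\varepsilon^2(k)b(k)+d(k)b^2(k).$$
A dominant consensus gain, which is useful in [3], can thus be harmful under feedback. The choice $a(k)=b(k)=\bar a/(k+1)$ with large $\bar a$ gives $O(1/k)$, the order of centralized least squares with i.i.d. data. This holds for any imbalance and any $\tau_4<1$, because $\gamma_0$ does not depend on $\bar a$. Since the extremal models have ordered delays, ordering packets by time stamp improves neither (5) nor the worst-case rate.

## VI. Examples

We give one example for each term of (3). In all three, $N=2$, $x_0=0$, the initial estimates are zero, and all noise coordinates are independent standard Gaussian variables. Choose a deterministic sequence $\tilde c$ with
$$0\le\tilde c(k)=O(a(k)),\qquad\tilde c(mh)\ge c(m).$$
Put $\vartheta(k)=\tilde c(k)/a(k)$, $\sigma=e_1+e_2$ and $y=e_2-e_1$. Fix $k_0$ such that $\tilde c(k)+2b(k)\le1/2$ for $k\ge k_0$. Unless changed below, $n=1$, $H_i(k)=\sqrt{\vartheta(k)}$, $a_{12}=a_{21}=1$, and the delays are zero.

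**Example 1 (observation feedback).** Let $n=2$. Let $\phi(k)=\sigma(k)/\|\sigma(k)\|$, with a fixed unit vector used when $\sigma(k)=0$. Let $\phi_\perp(k)$ be its rotation by a right angle. Both matrices $H_i(k)$ have the rows $\sqrt{\vartheta(k)}\,\phi^T(k)$ and $\sqrt{1+\vartheta(k)}\,\phi_\perp^T(k)$.

**Example 2 (graph feedback).** The node with the smaller estimate listens more. For $k\ge k_0$,
$$a_{12}(k)=1+\varepsilon'(k)\,\mathrm{sgn}\,y(k),\qquad a_{21}(k)=1-\varepsilon'(k)\,\mathrm{sgn}\,y(k),\qquad\varepsilon'(k)=\frac{\varepsilon(k)}{3h(1+\varepsilon(0))}.$$

**Example 3 (delay feedback).** Each link delivers the largest recent estimate. For $k\ge k_0$, the time stamp $k-\lambda_{ji}(k)$ is the last maximizer of $e_j$ on $[\max\{k_0,k-d(k)\},k]$. Both ends of this interval are nondecreasing in $k$, so the delays are ordered.

Each example satisfies A1–A3 with $\alpha=2/3$. Each has $a(k)H_i^T(k)H_i(k)\ge\tilde c(k)I_n$, and hence $\mu_m\ge c(m)$. The following lemma is proved in Appendix D.

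**Lemma VI.1.** There is $\kappa>0$ such that, for all large $s$ and all $t>s$ with $\sum_{k=s}^{t-1}\tilde c(k)\le4$, Examples 1, 2 and 3 respectively satisfy
$$\mathbb E\|e(t)\|^2\ge\kappa\sum_{k=s}^{t-1}a^2(k),\tag{6}$$
$$\big(\mathbb E\|e(t)\|^2\big)^{1/2}\ge\kappa\sum_{k=s}^{t-1}\varepsilon(k)b(k)\big(\mathbb Ey^2(k)\big)^{1/2},\tag{7}$$
$$\big(\mathbb E\|e(t)\|^2\big)^{1/2}\ge\kappa\sum_{k=s}^{t-1}b(k)\Big(\sum_{l=k-d(k)}^{k-1}a(l)\tilde c(l)\Big)^{1/2}.\tag{8}$$
In Example 2, moreover,
$$\mathbb Ey^2(k+1)=(1-\tilde c(k)-2b(k))^2\,\mathbb Ey^2(k)+2a(k)\tilde c(k).\tag{9}$$

For illustration, the table lists the exponent $\tau^*$ given by Theorem V.3 when $\tau_0=\tau_1=0.9$.

| $\tau_2$ | balanced, bounded delays | unbalanced, bounded delays | balanced, $d(k)\asymp k^{0.1}$ |
|---|---|---|---|
| 0.9 | 0.9 | 0.9 | 0.9 |
| 0.6 | 0.9 | 0.6 | 0.9 |
| 0.2 | 0.4 | 0.2 | 0.3 |

## VII. Conclusion

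The convergence theorems of [1] remain true when sensing and communication react to the data. Over nonnegatively weighted, jointly strongly connected digraphs, the excitation needed and the worst-case error are both governed by $a^2+\varepsilon^2ab+dab^2$.

Our necessity statements concern the whole class of data-dependent models. A particular model, or the subclass with independent noise, may need less excitation. We have not determined the exact threshold for almost sure convergence, and we have not treated channel noise or delays for which $d(k)b(k)$ does not vanish.

## Appendix A: Several Useful Lemmas

In the proofs of upper bounds, $C$ and $\gamma$ are positive constants that may change from line to line. They depend only on $N,n,h,\alpha,\beta_v,\beta_*,C_1$ and, where the averages $\langle\cdot\rangle_m$ below are used, on $C_d$. A constant $C'$ may depend on all the data but not on the running index. Estimates are asserted for all large $m$.

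**Lemma A.1** (Robbins and Siegmund [16]). Let $X_m,\xi_m,\xi_m'$ be nonnegative and adapted to a filtration $\{\mathcal G_m\}$. Suppose that $\mathbb E[X_{m+1}\mid\mathcal G_m]\le(1+\xi_m)X_m+\xi'_m$ and $\sum_m(\xi_m+\xi'_m)<\infty$ a.s. Then $X_m$ converges a.s. to a finite limit.

**Lemma A.2.** Let $0<c(m)\to0$ and $\sum_mc(m)=\infty$. Divide the indices into consecutive finite intervals $\mathcal K_j$ with $1\le\sum_{\mathcal K_j}c\le2$ for large $j$. For $f\ge0$, we have $\mathcal R_m(f;c)\to0$ if and only if $\sum_{\mathcal K_j}f\to0$. In that case,
$$\mathcal R_m(f+q;\gamma c-Cf)\to0$$
for all $\gamma,C>0$ and all summable $q\ge0$. In particular, this holds if $f=o(c)$.

*Proof.* For $m=\max\mathcal K_j$ and large $j$, we have $\mathcal R_m(f;c)\ge e^{-2}\sum_{\mathcal K_j}f$. This proves necessity.

Conversely, let $\sum_{\mathcal K_j}f\to0$. The sum of $\gamma c-Cf$ is at least $\gamma/2$ over each late interval, and it is uniformly bounded below over subintervals of the $\mathcal K_j$. Thus, for $m\in\mathcal K_j$,
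$$\mathcal R_m(f+q;\gamma c-Cf)\le C'\sum_{i\le j}e^{-\gamma(j-i)/2}\sum_{\mathcal K_i}(f+q)\to0 .$$
Taking $\gamma=1$ also gives sufficiency. ∎

To keep track of the delays, define
$$\nu_m=1+\lceil d_m/h\rceil,\qquad m'=m-\nu_m+1,\qquad\langle f\rangle_m=\frac1{\nu_m}\sum_{l=m'}^mf_l .$$
Every estimate used in window $m$ has its time index in $\mathcal T_m=[m'h,(m+1)h]$. By C2, $m'\ge m/2$ for large $m$. Hence there is a constant $C_d$ such that
$$\nu_m\le2d_m,\qquad\nu_m\le C_d\nu_{m'},\qquad\chi_m:=\nu_mb_{m'}\to0 .$$

**Lemma A.3.** Let $g_m\le C'b_m$ be deterministic, and let $w_m=\exp(\sum_{l\le m}g_l)$. Then
$$(1-g_m)w_m\le w_{m-1},\qquad w_T^{-1}\sum_{m=0}^Tw_mf_m=\mathcal R_T(f;g).$$
If $m_0$ is large, then for all $f\ge0$ and $T\ge m_0$,
$$\sum_{m=m_0}^Tw_m\langle f\rangle_m\le2C_d\sum_{m=0}^Tw_mf_m .$$

*Proof.* The first two claims follow from $1-g\le e^{-g}$ and the definitions. For large $m$ and $m'\le l\le m$, we have $w_m/w_l\le e^{C'\chi_m}\le2$ and $1/\nu_m\le1/\nu_l$. A given $l$ occurs for at most $C_d\nu_l$ values of $m$, since $m-l+1\le\nu_m\le C_d\nu_l$. Now interchange the sums. ∎

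The next lemma provides the Lyapunov function. Its first step follows the idea of [14].

**Lemma A.4.** Let $0<\alpha\le\bar\alpha$. Let $\mathcal B$ be the set of nonnegative $N\times N$ matrices $B$ such that $\sum_{i,j}B_{ij}\le\bar\alpha$ and $\sum_{i\in\mathcal S,j\notin\mathcal S}B_{ij}\ge\alpha$ for all $\emptyset\ne\mathcal S\subsetneq\mathcal V$. There are a function $Q$ on $\mathbb R^N$ and constants $\gamma,C>0$, depending only on $N,\alpha,\bar\alpha$, such that
$$\gamma\|Ju\|\le Q(u)\le C\|Ju\|$$
and the following holds. For every $\eta>0$, the functions
$$S_\eta(u)=\sqrt{\eta^2+Q^2(u)},\qquad F_\eta(u)=\bar u+S_\eta(u)$$
are continuously differentiable and satisfy:

(a) the entries of $\nabla F_\eta(u)$ are at least $\gamma$ and sum to one;

(b) $F_\eta(u+x)\le F_\eta(u)+\nabla F_\eta(u)^Tx+C\|x\|^2/S_\eta(u)$;

(c) $\nabla F_\eta(u)^TL_Bu\ge\gamma Q^2(u)/S_\eta(u)-C\eta\|B\mathbf 1-B^T\mathbf 1\|^2$ for all $B\in\mathcal B$.

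*Proof.* *Step 1: order statistics.* Let $\pi$ be the probability vector with $\pi_{r+1}=\alpha\pi_r/(2\bar\alpha)$. Put $W(y)=\sum_r\pi_ry_{(r)}$, where $y_{(1)}\ge\dots\ge y_{(N)}$. This function is 1-Lipschitz and positively homogeneous, and $W(y+t\mathbf 1)=W(y)+t$. Since $\pi$ is strictly decreasing,
$$W(y)-\bar y=\sum_{r<N}\Big(\pi_1+\dots+\pi_r-\frac rN\Big)(y_{(r)}-y_{(r+1)})\ge\gamma\|Jy\|.$$
If $y$ has distinct entries, then $p(y)=\nabla W(y)$ is a permutation of $\pi$. Let $\mathcal S_r$ index the $r$ largest entries. Splitting each $y_i-y_j$ into consecutive gaps gives
$$p(y)^TL_By=\sum_{r<N}(y_{(r)}-y_{(r+1)})\Big[\sum_{i\in\mathcal S_r,\,j\notin\mathcal S_r}p_iB_{ij}-\sum_{i\notin\mathcal S_r,\,j\in\mathcal S_r}p_iB_{ij}\Big].$$
The bracket is at least $\pi_r\alpha-\pi_{r+1}\bar\alpha=\pi_r\alpha/2$. Therefore
$$p(y)^TL_By\ge\gamma\|Jy\|.\tag{10}$$

*Step 2: homogeneous smoothing.* Let $\zeta$ be a random vector with a smooth density supported in the unit ball. For a small $t_0>0$, put
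$$Q(u)=\mathbb EW(y)-\bar u,\qquad y=u+t_0\|Ju\|\zeta .$$
Then $Q(u)=Q(Ju)$, and $Q$ is positively homogeneous of degree one. Writing the expectation as an integral against the density of $y$ shows that $Q$ is smooth where $Ju\ne0$. Also $|Q(u)-W(u)+\bar u|\le t_0\|Ju\|$, which gives the bounds on $Q$ for small $t_0$.

For $Ju\ne0$, the vector $y$ has distinct entries a.s., and
$$\hat p(u):=\frac{\mathbf 1}N+\nabla Q(u)=\mathbb Ep(y)+t_0\,\mathbb E[p(y)^T\zeta]\frac{Ju}{\|Ju\|}.$$
The entries of $\hat p(u)$ sum to one and are at least $\pi_N-t_0$. By (10),
$$\hat p(u)^TL_Bu\ge\big[\gamma(1-t_0)-Ct_0\big]\|Ju\|.$$
Fix $t_0\le\pi_N/2$ small enough that the bracket is positive.

*Step 3: the three properties.* Off the line $\mathbb R\mathbf 1$, the Hessian of $Q^2$ is continuous and homogeneous of degree zero in $Ju$, hence bounded. The gradient of $Q^2$ is continuous and vanishes on that line. A segment not contained in the line meets it at most once, so $\nabla(Q^2)$ is globally Lipschitz. Concavity of the square root now gives (b):
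$$S_\eta(u+x)-S_\eta(u)\le\frac{Q^2(u+x)-Q^2(u)}{2S_\eta(u)}\le\nabla S_\eta(u)^Tx+\frac{C\|x\|^2}{S_\eta(u)}.$$

With $t=Q/S_\eta\in[0,1)$, we have $\nabla F_\eta=(1-t)\mathbf 1/N+t\hat p$, where the last term is zero on the line. This proves (a).

Finally, put $\epsilon=\|B\mathbf 1-B^T\mathbf 1\|=\|L_B^T\mathbf 1\|$. Since $1-t\le\eta/S_\eta$ and $L_Bu=L_BJu$,
$$\nabla F_\eta^TL_Bu\ge\frac{\gamma Q^2-C\epsilon\eta Q}{S_\eta}\ge\frac{\gamma Q^2/2-C\epsilon^2\eta^2}{S_\eta}.$$
Together with $S_\eta\ge\eta$, this proves (c). ∎

We now introduce the quantities used in the convergence proofs. Let $u_i(k)=\|e_i(k)\|^2$ and $u(k)=[u_1(k),\dots,u_N(k)]^T$. Put
$$U_m=\|e(mh)\|^2,\qquad\delta_m=\|(J\otimes I_n)e(mh)\|,$$
$$G_m=\sum_{k\in\mathcal I_m}a(k)\|\mathcal H(k)e(k)\|^2,\qquad Z_m=\sum_{k\in\mathcal I_m}\|e(k+1)-e(k)\|^2,$$
$$\Delta_m=\max_{k,l\in\mathcal T_m}\|e(k)-e(l)\|,\qquad\Theta_m=\max_{k,l\in\mathcal T_m}\|u(k)-u(l)\|.$$

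The following rule is used throughout. In a term containing $\mathcal A(k)$ or $\mathcal H(k)$, we first bound any delayed quantity by its maximum over the admissible delays. This maximum is $\mathcal F(k-1)$-measurable, so A2 applies. Only afterwards do we enlarge differences to $\Delta_m$ or $\Theta_m$. The same rule and induction in (2) show that $\mathbb E\|e(k)\|^2<\infty$ for every $k$.

**Lemma A.5.** Under A1, A2, C1 and C2,
$$\mathbb E_mZ_m\le C\big[b_m^2\delta_m^2+b_m^2\mathbb E_m\Delta_m^2+a_m^2(1+U_m)\big],\tag{11}$$
$$\mathbb E\Delta_m^2\le C\nu_m^2\big\langle\mathbb E[b^2\delta^2+b^2\Delta^2+aG]\big\rangle_m+C\nu_m\langle\mathbb EZ\rangle_m .\tag{12}$$

*Proof.* For $k\in\mathcal I_m$, we have $\|e_j(k-\lambda_{ji}(k))-e_i(k)\|\le2\delta_m+2\Delta_m$ and $\|e(k)\|^2\le2U_m+2\Delta_m^2$. Squaring (2) and using A1, the rule above and $a\le C_1b$ gives (11).

Let $f(k)=\mathbb E[e(k+1)-e(k)\mid\mathcal F(k-1)]$. By the conditional Cauchy–Schwarz inequality,
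$$\big\|\mathbb E[\mathcal H^T(k)\mathcal H(k)e(k)\mid\mathcal F(k-1)]\big\|^2\le C\,\mathbb E\big[\|\mathcal H(k)e(k)\|^2\mid\mathcal F(k-1)\big].$$
Hence
$$\sum_{k\in\mathcal I_l}\mathbb E\|f(k)\|^2\le C\,\mathbb E[b_l^2\delta_l^2+b_l^2\Delta_l^2+a_lG_l].$$
On $\mathcal T_m$, write $e(k)-e(m'h)$ as a sum of at most $h\nu_m$ terms $f(\cdot)$ plus a martingale. Apply Cauchy–Schwarz to the sum and Doob's $L^2$ inequality to the martingale. This gives (12). ∎

## Appendix B: Proofs in Section IV

**Proof of Theorem IV.1.** By (2),
$$e((m+1)h)-e(mh)=-\sum_{k\in\mathcal I_m}\big[b(k)\mathcal L(k)\otimes I_n+a(k)\mathcal H^T(k)\mathcal H(k)\big]e(mh)+\sum_{k\in\mathcal I_m}a(k)\mathcal H^T(k)v(k)+r_m,$$
where $\mathbb E_m\|r_m\|\le Cb_m\mathbb E_m\Delta_m$. The noise sum has conditional mean zero by A1. Expanding the square gives
$$\mathbb E_mU_{m+1}\le(1-2\overline\Lambda_m)U_m+Cb_mU_m^{1/2}\mathbb E_m\Delta_m+h\mathbb E_mZ_m .$$
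Put $P_m=\mathbb E_m\Delta_m^2/\nu_m$. Then $2b_mU_m^{1/2}\mathbb E_m\Delta_m\le\nu_mb_m^2U_m+P_m$. By (11) and $\delta_m^2\le U_m$,
$$\mathbb E_mU_{m+1}\le\big(1-2c(m)+2\omega_m+C\nu_mb_m^2\big)U_m+CP_m+Ca_m^2.\tag{13}$$
Since $a_l\mathbb EG_l\le Cb_l^2\mathbb E[U_l+\Delta_l^2]$, Lemma A.5 also gives
$$\mathbb EP_m\le C\langle\nu b^2\mathbb EU+a^2\rangle_m+C\chi_m^2\langle\mathbb EP\rangle_m .\tag{14}$$

Take weights as in Lemma A.3 and a large $m_0$. Summing (14) and absorbing its last term yields
$$\sum_{m=m_0}^Tw_m\mathbb EP_m\le C\sum_{m=m_0}^Tw_m\big(\nu_mb_m^2\mathbb EU_m+a_m^2\big)+C'.$$
Insert this into the weighted sum of (13), and use $\nu_mb_m^2=o(c(m))$. We obtain
$$\sum_{m=m_0}^Tw_m\,\mathbb E\big[U_{m+1}-(1-c(m)+2\omega_m)U_m+P_m\big]\le C\sum_{m=0}^Tw_ma_m^2+C'.\tag{15}$$

We have $c(m)-\omega_m\le\overline\Lambda_m\le Cb_m$. Thus $c(m)\to0$, and $g=c-2\omega$ is allowed in Lemma A.3. With this choice, (15) telescopes. Since $\omega$ is summable and $a_0>0$,
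$$\mathbb EU_{T+1}+\mathbb EP_T\le C'\mathcal R_T(a^2;c).$$
Now
$$\max_{k\in\mathcal I_m}\|e(k)\|^2\le2U_m+2hZ_m.\tag{16}$$
Also $a_m^2+\mathcal R_{m-1}(a^2;c)\le C'\mathcal R_m(a^2;c)$. The error bound follows from (11) and (16). It tends to zero by Lemma A.2, because $a_m^2=o(c(m))$.

Suppose finally that $\sum_ka^2(k)<\infty$. Taking $g=-2\omega$ in (15) gives $\sum_m\mathbb E[c(m)U_m+P_m]<\infty$. By (11), $\sum_m\mathbb EZ_m<\infty$, so $Z_m\to0$ a.s. By (13) and Lemma A.1, $U_m$ converges a.s., and its limit is zero because $\mathbb EU_m\to0$. Now apply (16). ∎

## Appendix C: Proofs in Section V

**Proof of Theorem V.1.** By A2 and A3, $B_m\in\mathcal B$ for a constant $\bar\alpha$. Take $Q$ from Lemma A.4. With a constant $K$ to be chosen, put
$$\eta_m=Ka_m,\qquad V_m=F_{\eta_m}(u(mh)),\qquad Q_m=Q(u(mh)),\qquad S_m=S_{\eta_m}(u(mh)).$$
Then $U_m\le NV_m$. Define the dissipation and the oscillation by
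$$D_m=b_m\frac{Q_m^2}{S_m}+b_m\delta_m^2+\mathbb E_mG_m,\qquad\Omega_m=b_m\mathbb E_m[\Delta_m^2+\Theta_m].$$
By (11),
$$\mathbb E_mZ_m\le Cb_m(D_m+\Omega_m)+Ca_m^2(1+V_m).\tag{17}$$

*Step 1: drift over one window.* Use (2) and the identity $2x^T(y-x)=\|y\|^2-\|x\|^2-\|y-x\|^2$. For $k\in\mathcal I_m$, they give
$$u(k+1)-u(k)=-b(k)\mathcal L(k)u(mh)+M(k)-\psi(k)+r(k),\tag{18}$$
where
$$\begin{aligned}
M_i(k)&=2a(k)v_i^T(k)H_i(k)e_i(k),\\
\psi_i(k)&=b(k)\sum_ja_{ij}(k)\|e_j(k-\lambda_{ji}(k))-e_i(k)\|^2+2a(k)\|H_i(k)e_i(k)\|^2,\\
r_i(k)&=b(k)\sum_ja_{ij}(k)\big[u_j(k-\lambda_{ji}(k))-u_j(mh)-u_i(k)+u_i(mh)\big]+\|e_i(k+1)-e_i(k)\|^2 .
\end{aligned}$$
Here $\psi_i(k)\ge0$, and $M(k)$ is a martingale difference. By A1 and A2,
$$\sum_{k\in\mathcal I_m}\mathbb E_m\|M(k)\|^2\le Ca_m\mathbb E_mG_m,\qquad\sum_{k\in\mathcal I_m}\mathbb E_m\|r(k)\|\le C\Omega_m+\mathbb E_mZ_m.\tag{19}$$

Every cut contains a pair with $[B_m]_{ij}\ge\alpha/N^2$, so these pairs form a strongly connected digraph. Summing along its paths gives
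$$\sum_{i,j}[B_m]_{ij}\|e_j(mh)-e_i(mh)\|^2\ge\gamma\delta_m^2.$$
Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, we deduce
$$\sum_{k\in\mathcal I_m}\mathbb E_m\mathbf 1^T\psi(k)\ge\gamma b_m\delta_m^2+2\mathbb E_mG_m-C\Omega_m.\tag{20}$$

Let $X=\sum_{k\in\mathcal I_m}[M(k)-b(k)\mathcal L(k)u(mh)]$. Since $\eta_{m+1}\le\eta_m$, Lemma A.4(a) and (18) give
$$V_{m+1}\le F_{\eta_m}(u(mh)+X)-\gamma\sum_{k\in\mathcal I_m}\mathbf 1^T\psi(k)+\sum_{k\in\mathcal I_m}\|r(k)\|.$$
Moreover,
$$\mathbb E_mX=-b_mL_{B_m}u(mh),\qquad\mathbb E_m\|X\|^2\le C\big(b_m^2Q_m^2+a_m\mathbb E_mG_m\big).$$
By Lemma A.4(b), (c) and $S_m\ge Ka_m$,
$$\mathbb E_mF_{\eta_m}(u(mh)+X)\le V_m-(\gamma-Cb_m)b_m\frac{Q_m^2}{S_m}+\frac CK\mathbb E_mG_m+CK\varepsilon^2(mh)a_mb_m .$$
None of the constants so far depends on $K$. Fix $K$ so large that the term $(C/K)\mathbb E_mG_m$ is at most half of the corresponding negative term supplied by (20). Then (17), (19) and (20) give
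$$\mathbb E_mV_{m+1}\le(1+Ca_m^2)V_m-\gamma D_m+C\Omega_m+C\rho_m.\tag{21}$$

*Step 2: excitation.* Let $\bar e=N^{-1}\sum_ie_i(mh)$. By the definition of $\mu_m$,
$$\mu_m\|\bar e\|^2\le\sum_{k\in\mathcal I_m}a(k)\mathbb E_m\|\mathcal H(k)(\mathbf 1\otimes\bar e)\|^2\le2\mathbb E_mG_m+Ca_m\big(\delta_m^2+\mathbb E_m\Delta_m^2\big).$$
Also $0\le\mu_m\le Ca_m$, and
$$V_m\le\|\bar e\|^2+\delta_m^2/N+\eta_m+Q_m^2/S_m.$$
Therefore $\mu_mV_m\le C(D_m+\Omega_m+a_m^2)$. Using half of the dissipation in (21), we find constants $\gamma_0,\gamma_1,C_\Omega>0$ such that
$$\mathbb E_mV_{m+1}\le(1-\gamma_0\mu_m+Ca_m^2)V_m-\gamma_1D_m+C_\Omega\Omega_m+C\rho_m.\tag{22}$$
The constant $\gamma_0$ has the stated dependence.

*Step 3: oscillation.* Abbreviate
$$E_m^*=\big\langle\mathbb E[D+\Omega]+a^2(1+\mathbb EV)\big\rangle_m .$$
Since $\mathbb E[b_l^2\delta_l^2+b_l^2\Delta_l^2+a_lG_l]\le Cb_l\mathbb E[D_l+\Omega_l]$, (12) and (17) give
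$$b_m\mathbb E\Delta_m^2\le C\chi_mE_m^*.\tag{23}$$

To bound $\Theta_m$, apply (18) in each window $l\in[m',m]$. By (19) and Doob's inequality, the martingale part contributes at most $C(a_{m'}\nu_m\langle\mathbb ED\rangle_m)^{1/2}$ to $\mathbb E\Theta_m$. The remaining part satisfies
$$\sum_{k\in\mathcal I_l}\mathbb E\|u(k+1)-u(k)-M(k)\|\le C\,\mathbb E[b_lQ_l+D_l+\Omega_l+Z_l].$$
From $\eta_l\le S_l\le\eta_l+Q_l$ we get $Q_l\le Q_l^2/S_l+(\eta_lQ_l^2/S_l)^{1/2}$. Hence
$$b_l\mathbb EQ_l\le\mathbb ED_l+(Ka_lb_l\mathbb ED_l)^{1/2}.$$
By Cauchy–Schwarz, these square roots sum to at most $(K\chi_ma_{m'}\nu_m\langle\mathbb ED\rangle_m)^{1/2}$. Consequently
$$b_m\mathbb E\Theta_m\le C\chi_mE_m^*+C\big(a_{m'}\nu_mb_m^2\langle\mathbb ED\rangle_m\big)^{1/2}.\tag{24}$$

Since $a_{m'}\le a_m+\nu_m\langle q\rangle_m$, we have $a_{m'}\nu_mb_m^2\le2\rho_m+\chi_m^2\langle q\rangle_m$. Combine (23) and (24) with Young's inequality. For each fixed $\kappa\in(0,1)$ and all large $m$,
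$$\mathbb E\Omega_m\le\kappa\langle\mathbb E[D+\Omega]\rangle_m+\frac C\kappa\Big(\rho_m+\big\langle q+a^2(1+\mathbb EV)\big\rangle_m\Big).\tag{25}$$

*Step 4: summation.* Choose $\kappa$ with $4C_d\kappa\le1$ and $4C_d\kappa(C_\Omega+1)\le\gamma_1/2$. Take weights as in Lemma A.3 and a large $m_0$. Summing (25) gives
$$\sum_{m=m_0}^Tw_m\mathbb E\Omega_m\le4C_d\kappa\sum_{m=m_0}^Tw_m\mathbb ED_m+C\sum_{m=m_0}^Tw_m\big(\rho_m+q_m+a_m^2\mathbb EV_m\big)+C'.$$
Insert this into the weighted sum of (22). For a constant $C_0$ that does not depend on the weights,
$$\sum_{m=m_0}^Tw_m\,\mathbb E\Big[V_{m+1}-(1-\gamma_0\mu_m+C_0a_m^2)V_m+\frac{\gamma_1}2D_m+\Omega_m\Big]\le C\sum_{m=0}^Tw_m(\rho_m+q_m)+C'.\tag{26}$$

For (i), take $g=\gamma_0c-C_0a^2$, which is allowed because $c(m)\le Ca_m$. Since $\mu_m\ge c(m)$, (26) telescopes to
$$\mathbb E[V_{T+1}+D_T+\Omega_T]\le C'\mathcal R_T(\rho+q;g).$$
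As in Appendix B, (16) and (17) turn this into (4). Since $\rho_0>0$, condition (5) forces $\sum_mc(m)=\infty$. The remaining claims of (i) follow from Lemma A.2, because $a_m^2\le\rho_m$ and $\sum_mq_m=a_0$.

For (ii), take $g=-C_0a^2$. The weights are then bounded above and away from zero. By (26),
$$\sup_m\mathbb EV_m<\infty,\qquad\sum_m\mathbb E[\mu_mV_m+D_m+\Omega_m]<\infty .$$
By (21) and Lemma A.1, $V_m$ converges a.s. As $\sum_m\mu_mV_m<\infty$ a.s., the limit is zero on $\{\sum_m\mu_m=\infty\}$. By (17), $\sum_m\mathbb EZ_m<\infty$. Now (16) completes the proof. ∎

In the remaining proofs, the positive constants $\kappa$ and $C$ may depend on all the given sequences.

**Proof of Theorem V.2.** Let $c^\circ(mh)=c(m)$, and let $c^\circ(k)=0$ if $h$ does not divide $k$.

Suppose first that $\sum_mc(m)<\infty$. Use the basic model of Section VI, without feedback and with $\tilde c=c^\circ$. Then
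$$\mathbb E\sigma^2(k+1)=(1-\tilde c(k))^2\mathbb E\sigma^2(k)+2a(k)\tilde c(k).$$
Since $\prod_{k\ge k_0}(1-\tilde c(k))>0$ and $\tilde c(k)>0$ for some $k\ge k_0$, we get $\liminf_k\mathbb E\sigma^2(k)>0$.

Suppose now that $\sum_mc(m)=\infty$. By Lemma A.2, one of the three terms $\rho^{(i)}$ in (3) satisfies $\sum_{m\in\mathcal K_j}\rho^{(i)}(mh)\ge\kappa_0$ for infinitely many $j$, with some $\kappa_0\in(0,1)$. Use Example $i$ with
$$\tilde c=c^\circ+\rho^{(i)}=O(a).$$
For a large such $j$, let $s=h\min\mathcal K_j$, and let $t$ be the first time at which $\sum_{k=s}^{t-1}\rho^{(i)}(k)\ge\kappa_0$. The interval $[s,t)$ lies within the windows indexed by $\mathcal K_j$. Since $\rho^{(i)}(k)\to0$, we have $\sum_{k=s}^{t-1}\tilde c(k)\le4$.

It remains to show that the summands in Lemma VI.1 are at least $\kappa\rho^{(i)}(k)$ for large $k$.

- For $i=1$, this is immediate.
- For $i=2$, (9) gives
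$$\mathbb Ey^2(k+1)\ge(1-Cb(k))\mathbb Ey^2(k)+2b(k)\varepsilon^2(k)a^2(k).$$
The sequence $\varepsilon a$ is nonincreasing. Iterating from a large fixed $k_1$ therefore gives
$$\mathbb Ey^2(k)\ge\frac2C\varepsilon^2(k)a^2(k)\Big[1-\prod_{l=k_1}^{k-1}(1-Cb(l))\Big].$$
The product tends to zero, since $\sum_mc(m)=\infty$ implies $\sum_kb(k)=\infty$. The summand in (7) is thus at least $\kappa\varepsilon^2(k)a(k)b(k)$.
- For $i=3$, monotonicity and C2 give
$$\sum_{l=k-d(k)}^{k-1}a(l)\tilde c(l)\ge d(k)\,d(k-d(k))\,a^2(k)b^2(k)\ge\kappa\,d^2(k)a^2(k)b^2(k).$$
The summand in (8) is thus at least $\kappa d(k)a(k)b^2(k)$.

In each case, $\limsup_t\mathbb E\|e(t)\|^2>0$. ∎

**Proof of Theorem V.3.** (i) We have $\rho_m\asymp c(m)m^{-\tau^*}$ and $q_m=O(m^{-\tau_1-1})=O(a_m^2)$. Also $a_m^2=o(c(m))$ and $\tau^*\le1$. Let $R_m=m^{\tau^*}\mathcal R_m(\rho+q;\gamma_0c-C_0a^2)$. For large $m$,
$$R_m\le\exp\Big(-\gamma_0c(m)+C_0a_m^2+\frac1{m-1}\Big)R_{m-1}+Cc(m)\le(1-\kappa c(m))R_{m-1}+Cc(m).$$
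The second inequality uses either $\tau_0<1$ or $\liminf_m mc(m)>1/\gamma_0$. Hence $R_m$ is bounded, and (4) gives the claim.

(ii) Take $\tilde c(k)=C(k+1)^{-\tau_0}$ with $C$ large. Put $s=t-\lfloor\kappa t^{\tau_0}\rfloor$, with $\kappa$ so small that $s\ge t/2$ and $\sum_{k=s}^{t-1}\tilde c(k)\le4$. Then $t-s\asymp1/\tilde c(t)$. In Example 2, iterating (9) over the last $\lfloor k^{\tau_2}/2\rfloor$ steps gives $\mathbb Ey^2(k)\ge\kappa a(k)\tilde c(k)/b(k)$.

Thus (6), (7) and (8) bound $\mathbb E\|e(t)\|^2$ from below by positive multiples of
$$\frac{a^2(t)}{\tilde c(t)},\qquad\frac{\varepsilon^2(t)a(t)b(t)}{\tilde c(t)},\qquad\frac{d(t)a(t)b^2(t)}{\tilde c(t)},$$
respectively. Choose the example that attains the minimum defining $\tau^*$. ∎

**Proof of Corollary V.1.** Within a window, each gain varies by a bounded factor. Hence A3 holds with a constant $\varepsilon$, and $\mu_m\ge\kappa a_m$. By monotonicity, $\sum_ma_m=\infty$. By C1 and C2, $\rho(k)=O(a(k)b(k))=o(a(k))$. Both claims follow from Theorem V.1. ∎

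## Appendix D: Proofs in Section VI

**Proof of Lemma VI.1.** We use $\|e\|^2\ge\|\sigma\|^2/2$, and $1-\tilde c(k)\ge e^{-2\tilde c(k)}$ for $k\ge k_0$.

*Example 1.* The consensus terms cancel in $\sigma$, and $a(k)H_1^T(k)H_1(k)\sigma(k)=\tilde c(k)\sigma(k)$. Hence
$$\sigma(k+1)=(1-\tilde c(k))\sigma(k)+a(k)H_1^T(k)\big(v_1(k)+v_2(k)\big).$$
It follows that $\mathbb E\|\sigma(k+1)\|^2\ge(1-\tilde c(k))^2\mathbb E\|\sigma(k)\|^2+2a^2(k)$. Iterating gives (6).

For the other two examples, put $\xi(k)=\sqrt{a(k)\tilde c(k)}\,(v_1(k)+v_2(k))$.

*Example 2.* Since $a_{12}(k)+a_{21}(k)=2$,
$$y(k+1)=(1-\tilde c(k)-2b(k))y(k)+\sqrt{a(k)\tilde c(k)}\,\big(v_2(k)-v_1(k)\big).$$
Thus $y(k)$ is centered Gaussian, and (9) holds. For $k\ge k_0$,
$$\sigma(k+1)=(1-\tilde c(k))\sigma(k)+2\varepsilon'(k)b(k)|y(k)|+\xi(k).$$
Take expectations, using $\mathbb E\sigma(k_0)=0$ and $\mathbb E|y(k)|=(2\mathbb Ey^2(k)/\pi)^{1/2}$. Iterating gives (7).

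*Example 3.* For $k\ge k_0$,
$$\sigma(k+1)=(1-\tilde c(k))\sigma(k)+b(k)Y(k)+\xi(k),\qquad Y(k)=\sum_{i\ne j}\big[e_j(k-\lambda_{ji}(k))-e_j(k)\big]\ge0.\tag{27}$$
Let $\sigma^0$ be the centered Gaussian solution obtained by deleting $Y$. Then $\sigma\ge\sigma^0$.

Let $k$ be large, and write
$$k^-=k-d(k),\qquad\Xi=\sum_{l=k^-}^{k-1}\xi(l),\qquad\varsigma(k)=(\mathbb E\Xi^2)^{1/2}=\Big(2\sum_{l=k^-}^{k-1}a(l)\tilde c(l)\Big)^{1/2}.$$
By the choice of the delays and (27),
$$Y(k)\ge\sigma(k^-)-\sigma(k)\ge-\Xi+\sum_{l=k^-}^{k-1}\tilde c(l)\sigma^0(l)-\sum_{l=k^-}^{k-1}b(l)Y(l).\tag{28}$$
For $k^-\le l<k$, the variable $\sigma^0(l)$ is a deterministic multiple of $\sigma^0(k^-)$ plus a centered variable of variance at most $\varsigma^2(k)$. The first part is centered and independent of $\Xi$. Therefore $|\mathbb E[\sigma^0(l)1_{\{\Xi<0\}}]|\le\varsigma(k)$.

Multiply (28) by $1_{\{\Xi<0\}}$, take expectations and use $Y\ge0$. This gives
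$$\mathbb EY(k)+\sum_{l=k^-}^{k-1}b(l)\mathbb EY(l)\ge\Big(\frac1{\sqrt{2\pi}}-\sum_{l=k^-}^{k-1}\tilde c(l)\Big)\varsigma(k)\ge\frac{\varsigma(k)}3.\tag{29}$$
The last inequality holds because $\sum_{l=k^-}^{k-1}\tilde c(l)\le Cd(k)b(k^-)\to0$.

For large $l$, the relation $k^-\le l<k$ implies $k\le2l$. Hence $\sum_{k:\,k^-\le l<k}b(k)\le d(2l)b(l)\le1$. Multiplying (29) by $b(k)$ and summing over $s\le k<t$ therefore gives
$$\sum_{l=s^-}^{t-1}b(l)\mathbb EY(l)\ge\frac16\sum_{k=s}^{t-1}b(k)\varsigma(k).$$
Finally, $\sum_{l=s^-}^{t-1}\tilde c(l)\le5$ for large $s$, and $\mathbb E\sigma(s^-)\ge0$. By (27),
$$\mathbb E\sigma(t)\ge e^{-10}\sum_{l=s^-}^{t-1}b(l)\mathbb EY(l).$$
This proves (8). ∎
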